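\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Prob}[1]{\mathbb{P}(#1)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\ph}{\bm{\phi}}

\begin{document}

\title{Square-Root Cost of the Queue Length Transform in a Finite Single Server Queue with Poisson or MMPP Input and Semi-Markov Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
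\maketitle

\begin{abstract}
The Laplace transform of the transient queue length distribution in the $MAP/SM/1/b$ system is given in a form that needs no nonsingularity assumption.
For Poisson or Markov-modulated Poisson input, a fixed number of phases and arbitrary service times, one value of the transform is computed with error $\varepsilon$ from $O(\sqrt{bL}+L)$ values of a service time transform.
Here $L$ is logarithmic in $b$, $1/\varepsilon$ and $1/\re s$, and $s$ is the transform variable.
The number of exact arithmetic operations is the same, up to an additive polynomial in $L$.
For small real $s\geq\varepsilon$ and $e^{-cb}\leq\varepsilon\leq b^{-C}$, the number of values used by the method is optimal up to a constant factor.
Stationary probabilities are also covered, for Poisson input and a fixed irreducible service process with finite second moments.
\end{abstract}

\section{Introduction}
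A buffer that holds a fixed number of packets with correlated lengths is naturally modeled as a finite queue with semi-Markov service times.
The stationary behavior of such a queue was found in~\cite{dudin}.
For the transient behavior, Rusek and Papir~\cite{rp} adapted the potential method of Chydzinski~\cite{chyd} and obtained the Laplace transform of the queue length distribution in the $M/SM/1/b$ system.
Their theorem assumes that the transition matrix of the $m$ server states and an auxiliary boundary matrix are nonsingular.
Evaluating their formula takes $O(m^3b^2)$ operations.
Overflow and loss characteristics under a Markovian arrival process (MAP) are given in~\cite{rjp}.

Related formulas are known for skip-free Markov additive processes~\cite{ilt,prp} and for the workload in a finite system~\cite{mrs}.
Faster algorithms are known as well.
The equations of the queue have a block Hessenberg--Toeplitz structure, and superfast solvers handle such equations in time nearly linear in $b$~\cite{stewart,blm}.
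These solvers read all $b$ blocks, even if only one probability is wanted.
The dependence on $b$ can be reduced further when the transforms are rational~\cite{aos} or are replaced by rational approximations~\cite{aa}.
We are not aware of a method with a proved error bound and a cost sublinear in $b$ for general service times.

In this paper we give such a method and show that it is optimal.
Theorem~\ref{th:formula} removes both nonsingularity assumptions of~\cite{rp} and allows MAP input.
Theorem~\ref{th:upper} shows that for Poisson or Markov-modulated Poisson (MMPP) input one value of the transform can be approximated at a cost of order $\sqrt b$, up to logarithms, whatever the service time distributions are.
Theorem~\ref{th:lower} is a matching lower bound on the number of evaluations, for small real $s$ and small errors.
For example, take a fixed number of phases, $s=1/b$ and error $b^{-C}$ with $C$ a large constant.
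Then $\Theta(\sqrt{b\ln b})$ evaluations and operations are necessary and sufficient.
Theorem~\ref{th:formula} rests on classical matrix-analytic tools, and the main novelty lies in Theorems~\ref{th:upper} and~\ref{th:lower}.

The system is defined in Section~\ref{sec:model}.
Section~\ref{sec:result} contains the theorems, their proofs and the stationary case.
Section~\ref{sec:cons} lists what remains open.

\section{Queue model}\label{sec:model}
There is one server, and at most $b\geq2$ customers may be present, counting the one in service.
A customer who finds the system full is lost.

The server has $m$ states.
A service that starts in state $i$ lasts at most $t$ and leaves the server in state $j$ with probability $P_{i,j}(t)$.
Service times are positive and finite, and the server keeps its state while idle.
We write $\bm P(t)=[P_{i,j}(t)]$, $\bm T=\bm P(\infty)$, $F_i=\sum_jP_{i,j}$ and $\bar{\bm F}=(1-F_1,\ldots,1-F_m)^T$.
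Unless stated otherwise, nothing is assumed about $\bm T$ or about the moments of the $F_i$.

Customers arrive according to an independent MAP with $m_a$ states.
Its matrices $\bm D_0$ and $\bm D_1$ contain the rates of transitions without and with an arrival, and $\bm D(z)=\bm D_0+z\bm D_1$.
The unit of time is chosen so that the largest row sum of $\bm D_1$ is $1$.
The input is an MMPP if $\bm D_1$ is diagonal, and a Poisson process if $m_a=1$.
The model of~\cite{rp} has $m_a=1$ and $P_{i,j}(t)=T_{i,j}F_i(t)$.

The phase $J(t)$ is the pair formed by the server state and the MAP state.
It takes $p=mm_a$ values.
The number of customers is $X(t)$, and if $X(0)>0$ then a service starts at time $0$.

\section{Main Result}\label{sec:result}
Fix $s$ with $\re s>0$.
For $0\leq n,l\leq b$ we look for the column vector $\ph_n=\ph_n(s,l)$ with entries
\[
\phi_{n,i}(s,l)=\int_0^\infty e^{-st}\,\Prob{X(t)=l\mid X(0)=n,\ J(0)=i}\intd t .
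\]
Below, $\|\cdot\|$ is the maximum absolute row sum, $|\cdot|$ is the entrywise modulus, $\one$ is a column of ones, and $[z^j]$ extracts a Taylor coefficient at $0$, which is zero for $j<0$.
The letters $c,C$ and the $O$-notation stand for absolute constants unless we say otherwise.
We put
\begin{gather*}
\sigma=\min\{\re s,1\},\qquad\theta=1+\sigma,\\
\A(z)=\sum_{k\geq0}\A_kz^k=\int_0^\infty e^{-st}\intd\bm P(t)\otimes e^{\bm D(z)t},\qquad\bar\A_k=\sum_{j\geq k}\A_j,\\
\bm d(z)=\sum_{k\geq0}\bm d_kz^k=\int_0^\infty e^{-st}\,\bar{\bm F}(t)\otimes\big(e^{\bm D(z)t}\one\big)\intd t,\\
\bm E=\I\otimes(s\I-\bm D_0)^{-1}\bm D_1,\qquad\bm e=\one\otimes(s\I-\bm D_0)^{-1}\one,\\
\B(z)=\frac{z\A(1)-\A(z)}{1-z},\qquad
\bm h_l(z)=\begin{cases}\bm d(z),&l<b,\\ z\,(\bm d(1)-\bm d(z))/(1-z),&l=b.\end{cases}
\end{gather*}
For a square matrix $\Z$ let $\cA(\Z)=\sum_k\A_k\Z^k$.
The off-diagonal entries of $\bm D(\theta)$ are nonnegative and its row sums are at most $\sigma$.
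Hence $e^{\bm D(\theta)t}\one\leq e^{\sigma t}\one$, and
\begin{equation}\label{eq:basic}
\sum_{k\geq0}\theta^k|\A_k|\one\leq\one .
\end{equation}

The first lemma is the canonical factorization of matrix-analytic theory (see~\cite{blm}).
We prove it because we need explicit bounds for complex $s$.

\begin{lem}\label{lem:fact}
The equation $\G=\cA(\G)$ has exactly one solution with $\|\G\|\leq1$.
The function
\[
\V(z)=(z\I-\G)(z\I-\A(z))^{-1}
\]
has only removable singularities in $|z|<\theta$, and there $\|\V(z)\|\leq2/\sigma$.
\end{lem}
\begin{proof}
A hat will mark an object built from the matrices $|\A_k|$ in place of $\A_k$.
The iteration $\Z\leftarrow w\cA(\Z)$, started from $\bm0$, converges coefficientwise to a formal power series $\G(w)$ with $\G(w)=w\cA(\G(w))$.
This series is dominated coefficientwise by $\hat\G(w)$.
By \eqref{eq:basic}, the hatted iterates have norm at most $\theta$ at $w=\theta$, and at most $1$ at $w=1$.
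Monotone convergence gives
\begin{equation}\label{eq:Ghat}
\|\hat\G(\theta)\|\leq\theta,\qquad\|\hat\G(1)\|\leq1 .
\end{equation}
Thus $\G=\G(1)$ is a solution, and $|\G|\leq\hat\G:=\hat\G(1)$.

Let $\U_i=\sum_{k>i}\A_k\G^{k-1-i}$ and $\U(z)=\sum_i\U_iz^i$.
By \eqref{eq:basic}, $\|\U_i\|\leq1$ and the series converges absolutely for $|z|\leq\theta$.
Since $\A(z)-\G=\sum_k\A_k(z^k\I-\G^k)=\U(z)(z\I-\G)$, we have
\begin{equation}\label{eq:fact}
z\I-\A(z)=(\I-\U(z))(z\I-\G).
\end{equation}
The vector $\bm v=(\theta\I-\hat\G)\one$ satisfies $\bm0\leq\bm v\leq2\cdot\one$.
The hatted form of \eqref{eq:fact} at $z=\theta$ and \eqref{eq:basic} give $\bm v\geq\sigma\one+\hat\U(\theta)\bm v$.
Iterating this inequality yields
\begin{equation}\label{eq:U}
\sum_{j\geq0}\hat\U(\theta)^j\one\leq\frac2\sigma\one .
\end{equation}
So $\V(z)=\sum_j\U(z)^j$ has the stated properties.
If $\Z$ is another solution with $\|\Z\|\leq1$, then $\bm H=\Z-\G$ satisfies $\bm H=\sum_i\U_i\bm H\Z^i$.
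Hence $|\bm H|\one\leq\hat\U(\theta)|\bm H|\one$, and \eqref{eq:U} forces $\bm H=\bm0$.
\end{proof}

For a vector or matrix function $\bm h$ analytic at $0$ we define
\begin{equation}\label{eq:K}
\K_{n,j}[\bm h]=\sum_{i=1}^n\G^{n-i}\,[z^{j-i}]\V(z)\bm h(z)
=[z^{j-1}]\,(z^n\I-\G^n)(z\I-\A(z))^{-1}\bm h(z).
\end{equation}

\begin{thm}\label{th:formula}
In every $MAP/SM/1/b$ system with $b\geq2$, for $\re s>0$ and $0\leq n<b$,
\begin{equation}\label{eq:main}
\ph_n(s,l)=\begin{pmatrix}\G^n&\K_{n,b}[\B]\end{pmatrix}\bm M_b^{-1}\bm l_b+\K_{n,l}[\bm h_l],
\end{equation}
and $\ph_b(s,l)=\A(1)\ph_{b-1}(s,l)+\delta_{b,l}\bm d(1)$, where
\[
\bm M_b=\begin{pmatrix}\I-\bm E\G&-\bm E\K_{1,b}[\B]\\-\G^{b-1}&\I-\K_{b-1,b}[\B]\end{pmatrix},\qquad
\bm l_b=\begin{pmatrix}\delta_{0,l}\bm e+\bm E\K_{1,l}[\bm h_l]\\\K_{b-1,l}[\bm h_l]\end{pmatrix}.
\]
The matrix $\bm M_b$ is always nonsingular, and $\|\bm M_b^{-1}\|\leq2b+3+4/\sigma$.
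\end{thm}
\begin{proof}
As in~\cite{rp}, we condition on the first departure if $n>0$ and on the first arrival if $n=0$:
\begin{equation}\label{eq:system}
\begin{aligned}
\ph_n&=\sum_{k=0}^{b-n}\A_k\ph_{n+k-1}+\bar\A_{b-n+1}\ph_{b-1}+\bm r_n,\qquad1\leq n\leq b,\\
\ph_0&=\bm E\ph_1+\delta_{0,l}\bm e .
\end{aligned}
\end{equation}
The sum covers a first service without losses, and the next term a first service with losses.
The vector $\bm r_n$ covers the time before the first departure.
It equals $[z^{l-n}]\bm d(z)$ for $l<b$, and $\sum_{k\geq b-n}\bm d_k$ for $l=b$.
The equation with $n=b$ is the stated formula for $\ph_b$.

Let $\bm\varphi(z)=\sum_{j=0}^{b-1}\ph_{b-1-j}z^j$, and note that $\B(z)=-\A_0+\sum_{j\geq1}\bar\A_{j+1}z^j$.
The equations with $1\leq n<b$ say that
\[
(z\I-\A(z))\bm\varphi(z)\equiv\B(z)\ph_{b-1}+z^{b-l}\bm h_l(z)\pmod{z^b},
\]
the constant terms being equal automatically.
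Multiplying by $\V(z)$ and comparing the coefficients of $z^{b-n}$, we get
\[
\ph_n-\G\ph_{n-1}=[z^{b-n}]\V(z)\B(z)\ph_{b-1}+[z^{l-n}]\V(z)\bm h_l(z),\qquad1\leq n<b .
\]
Therefore $\ph_n=\G^n\ph_0+\K_{n,b}[\B]\ph_{b-1}+\K_{n,l}[\bm h_l]$.
The cases $n=1$ and $n=b-1$, together with the last line of \eqref{eq:system}, show that $\bm M_b$ maps the pair $(\ph_0,\ph_{b-1})$ to $\bm l_b$.
It remains to bound $\bm M_b^{-1}$.

Write \eqref{eq:system} as $\ph=\bm Q\ph+\bm r$.
Let $t_0=0$, and let $t_1,t_2,\ldots$ be the successive epochs at which a service or an idle period ends.
Each row sum of $|\bm Q|^\nu$ is at most $\Ex e^{-\sigma t_\nu}$ for the corresponding initial state.
At most $b$ of the epochs are departures of initial customers.
Any other customer accounts for at most two epochs, neither of which precedes its arrival.
The arrival intensity is at most $1$, so
\begin{equation}\label{eq:stab}
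\|(\I-\bm Q)^{-1}\|\leq1+b+2/\sigma .
\end{equation}

Now suppose that $\bm M_b$ maps $(\bm y_0,\bm x)$ to $(\bm\alpha,\bm\beta)$.
Put $\bm y_n=\G^n\bm y_0+\K_{n,b}[\B]\bm x$ for $n<b$, $\bm y_b=\A(1)\bm y_{b-1}$, and $\bm y(z)=\sum_{j=0}^{b-1}\bm y_{b-1-j}z^j$.
Then $\bm\alpha=\bm y_0-\bm E\bm y_1$ and $\bm\beta=\bm x-\bm y_{b-1}$.
By \eqref{eq:fact} at $z=0$ we have $\V(0)\B(0)=-\G$, and therefore
\[
(z\I-\G)\bm y(z)\equiv\V(z)\B(z)\bm x+\G\bm\beta\pmod{z^b}.
\]
Multiplication by $\I-\U(z)$ shows that for $1\leq n<b$ the $n$th block of $(\I-\bm Q)(\bm y_0,\ldots,\bm y_b)$ equals $(\bar\A_{b-n+1}-\U_{b-n}\G)\bm\beta$.
Its norm is at most $2\|\bm\beta\|$.
The blocks with $n=0$ and $n=b$ are $\bm\alpha$ and $\bm0$.
By \eqref{eq:stab}, both $\bm y_0$ and $\bm x=\bm y_{b-1}+\bm\beta$ have norm at most $(2b+3+4/\sigma)\max\{\|\bm\alpha\|,\|\bm\beta\|\}$.
This proves the nonsingularity and the bound.
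\end{proof}

We turn to the numerical complexity.
An \emph{evaluation} returns the matrix $\A(z)$ at a chosen point with $\re z<\theta$.
For Poisson input this is the Laplace--Stieltjes transform of $\bm P$ at $s+1-z$.
An \emph{operation} is an exact arithmetic operation, comparison or elementary function.
The matrices $\bm D_0,\bm D_1$ are given.

\begin{thm}\label{th:upper}
Let the input be a Poisson process or an MMPP, let $\re s>0$ and $0<\varepsilon\leq1/2$, and put
\[
L=\ln\frac{pb}{\sigma\varepsilon},\qquad N_*=\min\Big\{\sqrt{bL},\ \frac L{\sqrt\sigma}\Big\}.
\]
For any given $n$ and $l$, a deterministic algorithm computes $\ph_n(s,l)$ with error at most $\varepsilon$ using
\[
O(N_*+pL)\ \text{evaluations}\qquad\text{and}\qquad O(p^3N_*)+(pL)^{O(1)}\ \text{operations}.
\]
The constants do not depend on the arrival or service process, and the same evaluations serve for all $n$ and $l$.
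\end{thm}

Two lemmas are needed.
The first one finds $\G$ without using the coefficients $\A_k$.
Newton's method for $\G$ was studied in~\cite{latouche,ewy}, and our convergence argument is a power series form of the derivation tree idea of~\cite{ekl}.
We use one result on polynomials~\cite{pan}: all roots of a monic polynomial of degree $p$, lying in $|z|\leq2$, can be found with their multiplicities and with error $\eta$ in a number of operations polynomial in $p$ and $\ln(1/\eta)$.
Through the characteristic polynomial this gives the eigenvalues of a matrix.

\begin{lem}\label{lem:newton}
For $R\geq1$, the matrix $\G$ can be computed with error $e^{-R}$ from $O(p\ln(2R/\sigma))$ evaluations, in a number of operations polynomial in $p$, $R$ and $\ln(2/\sigma)$.
\end{lem}
\begin{proof}
\emph{Exact iteration.}
The derivative of $\cA$ is $\cA'(\Z)\bm H=\sum_k\A_k\sum_{i<k}\Z^{k-1-i}\bm H\Z^i$.
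The remainder $\mathcal R(\Z,\bm H)=\cA(\Z+\bm H)-\cA(\Z)-\cA'(\Z)\bm H$ is a sum of products, each containing $\bm H$ at least twice.
Apply Newton's method to $\Z=w\cA(\Z)$ in formal power series, starting from $\Z_0=\bm0$.
Let $\mathcal N_\nu=\sum_{j\geq0}(w\cA'(\Z_\nu))^j$.
The steps $\bm\Delta_\nu=\Z_{\nu+1}-\Z_\nu=\mathcal N_\nu(w\cA(\Z_\nu)-\Z_\nu)$ and the errors $\bm\Gamma_\nu=\G(w)-\Z_\nu$ satisfy
\begin{align*}
\bm\Delta_0&=w\mathcal N_0\A_0,&\bm\Delta_{\nu+1}&=w\mathcal N_{\nu+1}\mathcal R(\Z_\nu,\bm\Delta_\nu),\\
\bm\Gamma_0&=\G(w),&\bm\Gamma_{\nu+1}&=w\mathcal N_\nu\mathcal R(\Z_\nu,\bm\Gamma_\nu).
\end{align*}
These recursions contain no subtraction.
By induction, $\Z_\nu$ and $\bm\Gamma_\nu$ are dominated coefficientwise by their hatted versions, which are nonnegative and add up to $\hat\G(w)$.
Also, $w^{2^\nu}$ divides $\bm\Gamma_\nu$.
By \eqref{eq:Ghat} we may put $w=1$, and we obtain
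\[
|\Z_\nu|\leq\hat\G,\qquad\|\G-\Z_\nu\|\leq\theta^{1-2^\nu}.
\]
The first bound gives $|\cA'(\Z_\nu)\bm H|\one\leq\hat\U(\theta)|\bm H|\one$, so $\|(\id-\cA'(\Z_\nu))^{-1}\|\leq2/\sigma$ by \eqref{eq:U}.
Thus the $\Z_\nu$ are the ordinary Newton iterates for $\Z=\cA(\Z)$, and $\nu_*=O(\ln(2R/\sigma))$ steps give error $e^{-R}/2$.

\emph{Inexact iteration.}
We have $\|\cA(\Z)\|\leq1$ for $\|\Z\|\leq\theta$, so Cauchy's estimate gives $\|\cA''(\Z)\|=O(\sigma^{-2})$ for $\|\Z\|\leq1+\sigma/2$.
Within distance $c\sigma^3$ of $\Z_\nu$, therefore, $\|(\id-\cA'(\Z))^{-1}\|\leq4/\sigma$ and the Newton map has Lipschitz constant $O(\sigma^{-4})$.
Errors $\eta\leq\sigma/8$ in $\cA(\Z)$ and $\cA'(\Z)$ change a step there by $O(\eta\sigma^{-2})$.
After $\nu\leq\nu_*$ steps the accumulated error is at most $(C\sigma^{-4})^\nu\eta$.
This is below both $c\sigma^3$ and $e^{-R}/2$ for a suitable $\eta$ with $\ln(1/\eta)=O(R+\nu_*\ln(2/\sigma))$.

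\emph{One step.}
Let $\|\Z\|\leq1+\sigma/4$, and let $\chi$ be the characteristic polynomial of $\Z$.
Choose $2p$ distinct points $\xi_i$, two within distance $\eta'\leq\sigma/4$ of each root of $\chi$, counted with multiplicity.
Let $\psi(z)=\prod_i(z-\xi_i)$, and let $\sum_{k<2p}\bm\Pi_kz^k$ interpolate $\A(z)$ at these points.
Hermite's remainder formula gives
\[
\cA(\Z)-\sum_{k<2p}\bm\Pi_k\Z^k=\bigg(\frac1{2\pi\ii}\oint_{|t|=\theta}\frac{\A(t)(t\I-\Z)^{-1}}{\psi(t)}\intd t\bigg)\psi(\Z).
\]
With the points fixed, this identity holds near $\Z$ and can be differentiated.
The integral and its derivative are at most $(C/\sigma)^{2p+2}$.
By the Cayley--Hamilton theorem, the map $\bm Y\mapsto\chi(\bm Y)^2$ and its derivative vanish at $\bm Y=\Z$.
The coefficients of $\psi-\chi^2$ are at most $C^p\eta'$.
So the interpolant gives both $\cA(\Z)$ and $\cA'(\Z)$ with error $(C/\sigma)^{2p+2}\eta'$, and we choose $\eta'$ to make this at most $\eta$.
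A step thus takes $2p$ evaluations, one root computation and a polynomial amount of linear algebra.
\end{proof}

The second lemma is the source of the square root.
It recovers any of the first $b$ Taylor coefficients of a function bounded in a half-plane from far fewer than $b$ values.
Combining the trapezoidal rule with a conformal map is a standard device, see e.g.~\cite{hht}.
For $\Lambda\geq1$ put $x_0=1+\sigma/2$ and
\begin{gather*}
\gamma=\min\Big\{\frac12,\ \max\Big\{\sqrt{\Lambda/b},\ \frac{\sqrt\sigma}2\Big\}\Big\},\qquad N=\Big\lceil\frac{16\Lambda}\gamma\Big\rceil,\\
q=\Big(\frac{1-\gamma}{1+\gamma}\Big)^{1/4},\qquad z(w)=x_0\Big(1+\gamma\,\frac{w-1}{w+1}\Big).
\end{gather*}

\begin{lem}\label{lem:quad}
Let $w_1,\ldots,w_N$ be any equally spaced points on $|w|=q$, and put $\zeta_\nu=z(w_\nu)$ and $\omega_\nu=w_\nu z'(w_\nu)/(N\zeta_\nu)$.
If $\bm f$ is analytic with $\|\bm f\|\leq1$ in $\re z<x_0$, then for $0\leq j\leq b$
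\[
\Big\|[z^j]\bm f(z)-\sum_{\nu=1}^N\omega_\nu\zeta_\nu^{-j}\bm f(\zeta_\nu)\Big\|\leq\frac{120}\gamma e^{-3\Lambda}.
\]
Moreover, $|\zeta_\nu|\leq17$, $|\zeta_\nu|^{-j}\leq e^\Lambda$ and $\sum_\nu|\omega_\nu|\leq58/\gamma$.
\end{lem}
\begin{proof}
The map $z(w)$ takes the unit disc onto $\re z<x_0$.
It has real coefficients, and $z(\pm q^2)=\pm r$ with $r=x_0\sqrt{1-\gamma^2}$.
So it takes $|w|\leq q^2$ onto $|z|\leq r$.
If $\gamma^2\leq\sigma/4$ then $r\geq1$.
Otherwise $\gamma^2\leq\Lambda/b$ and $r^{-j}\leq(1-\gamma^2)^{-b/2}\leq e^\Lambda$.

Consider the annulus $q^{3/2}\leq|w|\leq q^{1/2}$.
There $|z|\geq r$, so $|z|^{-j}\leq e^\Lambda$.
Since $q\leq e^{-\gamma/2}$, we also have $|1+w|\geq\gamma/5$.
This gives $|z|\leq17$ and, as $z'=2x_0\gamma/(1+w)^2$, also $|wz'/z|\leq58/\gamma$.
Hence the function $z^{-j}\bm f(z)\,wz'/z$ of $w$ is analytic in the annulus and bounded by $58e^\Lambda/\gamma$.
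By Cauchy's formula its mean over $|w|=q$ is $[z^j]\bm f$.
The mean over the $N$ points differs from this by the Laurent terms of orders $\pm N,\pm2N,\ldots$.
Their sum is at most $2(58e^\Lambda/\gamma)\,q^{N/2}/(1-q^{N/2})$, and $q^{N/2}\leq e^{-4\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Bounds in a half-plane.}
The matrix $\bm D(z)$ is a generator plus the diagonal matrix $(z-1)\bm D_1$.
Hence $\|e^{\bm D(z)t}\|\leq e^{t\max\{\re z-1,0\}}$.
It follows that $\A$ and $\bm d$ are analytic in $\re z<\theta$, that $\|\A(z)\|\leq1$ there, and that $\|\bm d(z)\|\leq4/\sigma$ for $\re z\leq1+3\sigma/4$.
In this half-plane $z\I-\A(z)$ is invertible whenever $|z|>1$, and for $|z|\geq\theta$
\[
\|\V(z)\|\leq\frac{|z|+1}{|z|-1}\leq\frac3\sigma .
\]
With Lemma~\ref{lem:fact}, this shows that $\V$ is analytic and bounded by $3/\sigma$ in all of $\re z<\theta$.
For $\re z\leq x_0$, Cauchy's estimates give $\|\A'\|\leq2/\sigma$ and $\|\bm d'\|\leq16/\sigma^2$, which bound the difference quotients in $\B$ and $\bm h_l$.
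So for $\bm h\in\{\B,\bm h_l\}$ the function $\V\bm h$ is analytic and $O(\sigma^{-3})$ in $\re z<x_0$.
In particular $\|\K_{n,j}[\bm h]\|=O(b\sigma^{-3})$ for $n\leq b$.
Integration by parts gives
\[
\bm d(z)=\big(\I\otimes(s\I-\bm D(z))^{-1}\big)(\I-\A(z))\one .
\]
Thus for $z\neq1$ we get $\bm h(z)$ from $\A(z)$ and $\A(1)$ in $O(p^3)$ operations.

\emph{Choice of nodes.}
Take $\Lambda=C_1L$ and $R=C_2pL$, where first $C_1$ and then $C_2$ is a large absolute constant.
Then $N=O(N_*+L)$.
Lemma~\ref{lem:newton} gives $\tilde\G$ with $\|\tilde\G-\G\|\leq e^{-R}$ from $O(pL)$ evaluations and $(pL)^{O(1)}$ operations.

Split $(p+2)N$ equally spaced points of $|w|=q$ into $p+2$ equally spaced grids.
Let $\eta=\gamma/(4(p+2)N)$, so that $1/\eta=e^{O(L)}$.
Since $|z(w)-z(w')|\geq\gamma|w-w'|/2$ and $q>3/4$, the images of these points are more than $4\eta$ apart.
Compute the eigenvalues of $\tilde\G$ with error $\eta$.
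Each of the resulting $p$ numbers, and the number $1$, is within $2\eta$ of at most one image.
So we can select a grid whose nodes $\zeta_\nu$ are at distance at least $\eta$ from $1$ and from the spectrum of $\tilde\G$.

The matrix $\zeta_\nu\I-\tilde\G$ has bounded norm, and its determinant has modulus at least $\eta^p$.
By the Cayley--Hamilton theorem its inverse has norm at most $(C/\eta)^p=e^{O(pL)}$.
For large $C_2$, twice this bound holds for $(\zeta_\nu\I-\G)^{-1}$.
Hence $(\zeta_\nu\I-\A(\zeta_\nu))^{-1}=(\zeta_\nu\I-\G)^{-1}\V(\zeta_\nu)$ exists and has norm $e^{O(pL)}$.

\emph{The computation.}
For $0\leq j\leq b$ put
\[
\bm S_j[\bm h]=\sum_{\nu=1}^N\omega_\nu\zeta_\nu^{1-j}(\zeta_\nu\I-\A(\zeta_\nu))^{-1}\bm h(\zeta_\nu).
\]
One such sum costs $O(p^3N)$ operations.
Its norm is $e^{O(pL)}$, with a constant independent of $C_2$.
For $n\leq j\leq b$ we apply Lemma~\ref{lem:quad} to each coefficient in \eqref{eq:K} and use the identity $\sum_{i=1}^n\zeta^{i-1}\G^{n-i}(\zeta\I-\G)=\zeta^n\I-\G^n$.
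The result is
\begin{equation}\label{eq:fast}
\K_{n,j}[\bm h]=\bm S_{j-n}[\bm h]-\G^n\bm S_j[\bm h]+O\big(b\sigma^{-4}e^{-3\Lambda}\big).
\end{equation}
For $n>j$ we use $\K_{n,j}=\G^{n-j}\K_{j,j}$.
Powers of $\tilde\G$ are found by repeated squaring, and $\|\tilde\G^n-\G^n\|\leq3be^{-R}$ for $n\leq b$.

For large $C_1$ and $C_2$ we therefore obtain every block in \eqref{eq:main}, including those of $\bm M_b$ and $\bm l_b$, with error $e^{-\Lambda}$.
This takes a bounded number of sums $\bm S_j$ and $N+1$ further evaluations, at points that do not depend on $n$ or $l$.
The blocks have norm $O(b\sigma^{-3})$, and $\|\bm M_b^{-1}\|=O(b/\sigma)$ by Theorem~\ref{th:formula}.
So the error in $\ph_n$ is at most $(b/\sigma)^Ce^{-\Lambda}\leq\varepsilon$, also for $n=b$.
\end{proof}

Next we show that the number of evaluations cannot be reduced, even if they are replaced by more general questions.
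Let $m=1$, let the input be Poisson, and write $F$ for the service time distribution.
A \emph{query} returns $\int f\intd F$ for any bounded measurable complex function $f$, which may depend on the earlier answers.
Values of $F$, values of $\A(z)$, and the coefficients $\A_k$ and $\bm d_k$ used in~\cite{rp} are all of this kind.

\begin{thm}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property.
Let $e^{-c_0b}\leq\varepsilon\leq b^{-C_0}$, and let $s$ be real with $\varepsilon\leq s\leq c_0$.
Then there is a level $l$ such that any algorithm which, for every $F$, returns $\phi_1(s,l)$ with error at most $\varepsilon$ makes at least $c_0N_*$ queries in the worst case.
This also holds for randomized algorithms that succeed with probability $2/3$.
\end{thm}
\begin{proof}
Put $L_0=\ln(1/\varepsilon)$, so that $L_0\leq L\leq3L_0$, and let
\[
k=\min\{b,\lfloor L_0/(20s)\rfloor\},\qquad l=k-2,\qquad K=\lfloor\sqrt{kL_0}/100\rfloor .
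\]
We take $c_0$ small and $C_0$ large.
Then
\begin{equation}\label{eq:range}
ks\leq L_0/20,\qquad L_0/(21c_0)\leq k\leq e^{L_0/C_0},\qquad K/4-1\geq c_0N_* .
\end{equation}
We consider only distributions $F$ supported in $\mathcal I=[0.4k,0.6k]$, and we write $\pi_j(t)=e^{-t}t^j/j!$.

\emph{The transform is almost quadratic in $F$.}
Let $t_j$ be the sum of the first $j$ service times, $N_d(t)=\#\{j\geq1:t_j\leq t\}$, and $N_a(t)$ the number of arrivals up to time $t$.
Put $Y(t)=1+N_a(t)-N_d(t)$.
With probability at least $1-te^{-0.4k}$, every interval $(t_{j-1},t_j]$ with $t_j\leq t$ contains an arrival.
On this event the server is busy throughout $[0,t]$.
Moreover, $X=Y$ until the first loss, and $Y\geq X\geq b-1>l$ from then up to time $t$.
So on this event $X(t)=l$ if and only if $Y(t)=l$.

Now $\Prob{Y(t)=l}=\Ex\,\pi_{l-1+N_d(t)}(t)$.
Replace $N_d(t)$ here by $\min\{N_d(t),2\}$.
For $t<1.2k$ this changes nothing.
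For $t\geq1.2k$ both expressions are at most $\Prob{N_a(t)\leq0.9t}\leq e^{-t/200}$.
Since $\pi_j'=\pi_{j-1}-\pi_j$, the new expression equals
\[
\pi_{k-3}(t)-\Prob{t_1\leq t}\,\pi_{k-2}'(t)-\Prob{t_2\leq t}\,\pi_{k-1}'(t).
\]
Let $\Psi(F)$ be its Laplace transform at $s$.
By \eqref{eq:range} and $s\geq\varepsilon$,
\begin{equation}\label{eq:Psi}
|\phi_1(s,l)-\Psi(F)|\leq s^{-2}e^{-0.4k}+200e^{-k/200}\leq\varepsilon .
\end{equation}
The functional $\Psi$ is affine in $F$ except for the term $\iint g(t+u)\intd F(t)\intd F(u)$, where $g(x)=-\int_x^\infty e^{-st}\pi_{k-1}'(t)\intd t$.

Let $F_v$ have density $5/k+v'$ on $\mathcal I$, where $v$ is a real $C^1$ function vanishing at both ends of $\mathcal I$.
Two integrations by parts show that $\Psi(F_v)$ is a quadratic polynomial in $v$ with leading part $\langle\mathcal Hv,v\rangle$, where
\[
\mathcal Hv(t)=\int_{\mathcal I}\kappa(t+u)v(u)\intd u,\qquad\kappa(x)=g''(x)=\big(e^{-sx}\pi_{k-1}'(x)\big)' .
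\]
The operator $\mathcal H$ is compact and self-adjoint on $L^2(\mathcal I)$.

\emph{$\mathcal H$ has many eigenvalues that are not too small.}
Extend $\kappa$ by zero to $x<0$, so that $\mathcal Hv$ is defined on all of $\mathbb R$.
The Fourier transform of $\kappa$ is $\ii\xi(s+\ii\xi)(1+s+\ii\xi)^{-k}$, whose modulus is at least $\xi^2e^{-ks-k\xi^2/2}$.
Let $\Omega=10\pi K/k$.
Then $k\Omega^2/2\leq L_0/20$, so on the band $1/k\leq|\xi|\leq\Omega$ the modulus is at least $k^{-2}e^{-L_0/10}$.

Divide $[0.45k,0.55k]$ into $K$ cells of length $\pi/\Omega$.
Let $v$ be constant on each cell and zero elsewhere.
Its Fourier transform is a trigonometric sum times the factor $\sin(x)/x$ with $x=\pi\xi/(2\Omega)$.
This factor is at least $2/\pi$ for $|\xi|\leq\Omega$, so by Parseval's identity these frequencies carry at least the fraction $4/\pi^2$ of $\|v\|_2^2$.
By the Cauchy--Schwarz inequality, the frequencies $|\xi|\leq1/k$ carry at most the fraction $1/(10\pi)$.
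The band thus carries at least a quarter, and
\[
\|\mathcal Hv\|_{L^2(\mathbb R)}\geq2\tau\|v\|_2,\qquad\tau=\tfrac14k^{-2}e^{-L_0/10}.
\]
Outside $\mathcal I$, the function $\mathcal Hv$ involves only the values $\kappa(x)$ with $|x-k|\geq0.05k$.
We have $|\kappa|\leq3(\pi_{k-1}+\pi_{k-2}+\pi_{k-3})$, and by the Chernoff bound these gamma densities have mass $O(e^{-ck})$ on that set.
By Young's inequality and \eqref{eq:range}, the part of $\mathcal Hv$ outside $\mathcal I$ has norm at most $\tau\|v\|_2$.
So $\|\mathcal Hv\|_{L^2(\mathcal I)}\geq\tau\|v\|_2$ on a space of dimension $K$.
By the min-max principle, $\mathcal H$ has at least $K$ eigenvalues of modulus at least $\tau$.

Choose $\lceil K/2\rceil$ of them with the same sign.
Let $W$ be the space of those combinations of their eigenfunctions that vanish at both ends of $\mathcal I$.
Then $K/2-2\leq\dim W\leq k$, and for $v\in W$
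\begin{equation}\label{eq:W}
|\langle\mathcal Hv,v\rangle|\geq\tau\|v\|_2^2,\qquad\sup|v'|\leq18\sqrt k\,\|v\|_2/\tau .
\end{equation}
The second bound holds because $v=\mathcal Hv_1$ with $\|v_1\|_2\leq\|v\|_2/\tau$, and $|\kappa'|\leq18$.

\emph{Few queries leave a direction undetermined.}
We use a Gaussian input, as is usual in information-based complexity~\cite{tww}.
Let $v$ be $\tau k^{-3}$ times a standard Gaussian vector in $W$.
With probability at least $1-1/k$ we have $\|v\|_2\leq\tau k^{-2}$, and then $F_v$ is a probability distribution by \eqref{eq:W}.
Suppose that an algorithm makes fewer than $K/4-1$ queries.
Run it on $F_v$, stopping it within the same budget if $F_v$ is only a signed measure.
By \eqref{eq:Psi}, its output is within $2\varepsilon$ of $\Psi(F_v)$ with probability at least $\frac23(1-1/k)$.

Fix the random choices of the algorithm.
The answers are the values of fewer than $\dim W$ real linear functionals of $v$.
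By induction on the queries, given the answers, the component of $v$ in the common kernel of these functionals is still centered Gaussian with variance $\tau^2k^{-6}$ in every direction.
Choose a unit vector in this kernel, and condition also on the component of $v$ orthogonal to it.
The output is now fixed, while $\Psi(F_v)$ is a quadratic polynomial in one standard normal variable.
By \eqref{eq:W} and \eqref{eq:range}, its leading coefficient has modulus at least
\[
\tau^3k^{-6}=k^{-12}e^{-0.3L_0}/64\geq\sqrt\varepsilon .
\]
Such a polynomial is within $2\varepsilon$ of a fixed number on a set of length at most $4\varepsilon^{1/4}$.
Hence $\frac23(1-1/k)\leq4\varepsilon^{1/4}$, which is false for large $C_0$.
So at least $K/4-1\geq c_0N_*$ queries are needed.
\end{proof}

In the range of Theorem~\ref{th:lower} we have $L\leq N_*$.
Theorems~\ref{th:upper} and~\ref{th:lower} therefore show that the required number of evaluations is
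\[
\Theta\Big(\min\Big\{\sqrt{b\ln(1/\varepsilon)},\ \frac{\ln(1/\varepsilon)}{\sqrt s}\Big\}\Big),
\]
jointly in $b$, $s$ and $\varepsilon$.
The same holds for every fixed $m$ and $m_a$, because these models include the case of equal $F_i$ and equal arrival rates.

Since the cost grows at most polylogarithmically in $1/s$, the method also gives the stationary distribution.
Let $\Phi(l)$ be the long-run fraction of time with $l$ customers in the system.

\begin{cor}
Let the input be Poisson.
Fix a kernel $\bm P$ with $\bm T$ irreducible and all $F_i$ having finite second moments.
Then any one probability $\Phi(l)$ can be computed with error $\varepsilon\leq1/2$ in $O(\sqrt{b\ln(b/\varepsilon)})+(\ln(b/\varepsilon))^{O(1)}$ evaluations and operations, with constants depending on $\bm P$ only.
\end{cor}
\begin{proof}
In this proof constants may depend on $\bm P$.
Let $\rho$ be the stationary mean service time.
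From any state, the total length of the next $b^2$ services has mean $\rho b^2+O(1)$ and variance $O(b^2)$.
Given this length, the number of arrivals during these services is Poisson.
By Chebyshev's inequality and the central limit theorem for the Poisson law, there is $c>0$ independent of $b$ such that, with probability at least $c$, this number is at most $b^2-b$ if $\rho\leq1$, and at least $b^2+b$ if $\rho>1$.

In the first case one of the $b^2$ departures leaves the system empty.
With probability at least $c$, at most $m$ further services without arrivals then lead to the state $o=(0,1)$, that is, to level $0$ and server state $1$.
In the second case the system fills up, so some departure leaves $b-1$ customers.
With probability at least $c$, at most $m$ further services, each with an arrival, then lead to $o=(b-1,1)$.

Let $\tau_o$ be the first departure epoch that leaves the system in state $o$, and let $\nu$ be the number of services up to then.
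We have shown that $\Prob{\nu\geq j}\leq Ce^{-cj/b^2}$ from every initial state.
The event $\{\nu\geq j\}$ is determined by the past at the $(j-1)$st departure, and the time to the next departure has a bounded conditional second moment.
By Minkowski's inequality,
\[
(\Ex\tau_o^2)^{1/2}\leq C\sum_{j\geq1}\Prob{\nu\geq j}^{1/2}=O(b^2).
\]
For real $s>0$, regeneration at $o$ gives
\[
s\phi_o(s,l)=\frac{\Ex_o\int_0^{\tau_o}e^{-st}1_{\{X(t)=l\}}\intd t}{\Ex_o\int_0^{\tau_o}e^{-st}\intd t},
\]
and $\Phi(l)$ is the same ratio at $s=0$.
The two ratios differ by at most $s\,\Ex_o\tau_o^2/(2\Ex_o\tau_o)$, and $\Ex_o\tau_o\geq c$.
For any other initial state, $|s\phi_{n,i}-s\phi_o|\leq s\,\Ex_{n,i}\tau_o$.
So $|s\phi_{n,i}(s,l)-\Phi(l)|\leq Cb^4s$, and it suffices to apply Theorem~\ref{th:upper} with $s=\varepsilon/(2Cb^4)$ and error $\varepsilon/2$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:cons}
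We gave a formula for the queue length transform that holds for every semi-Markov kernel and every MAP.
For Poisson and MMPP input, one value of the transform can be approximated at a cost of order $\sqrt b$, up to logarithms.
In the range of Theorem~\ref{th:lower}, the number of evaluations is optimal up to a constant factor.

The cost bounds refer to one value of $s$ and one pair $(n,l)$, and they count exact operations, as the bound in~\cite{rp} does.
We have not analyzed rounding errors or the numerical inversion in $s$.
The lower bound is proved for the transform only, and it is open whether the stationary probabilities are equally hard.

The half-plane estimate uses the fact that $\bm D_1$ is diagonal.
A natural next step is to find the right domain of analyticity, and with it the exact cost, for a general MAP.

\end{document}
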